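\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[left=1in,right=1in,top=1.2in,bottom=1.2in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage{breakcites}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\risk}{\mathfrak{M}}
\newcommand{\net}{\mathcal{L}}
\newcommand{\Mloc}{M^{\mathrm{loc}}}

\title{A short proof of the minimax rate for heavy-tailed robust mean estimation under star-shaped constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider estimating a mean that lies in a star-shaped set of diameter $d\le\infty$, from $N$ observations with covariance at most $\sigma^2I$, a fraction $\varepsilon$ of which may be replaced by an adversary. Peng, Prasadan and Neykov showed that, when $N\gtrsim\sup_\delta\log\Mloc(\delta,c)$, the minimax squared $\ell_2$ risk has order $\max(\delta^{*2},\varepsilon\sigma^2)\wedge d^2$. Here $\log\Mloc$ is the local entropy of the set and
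\[
\delta^*=\sup\Big\{\delta\ge0:\ N\frac{\delta^2}{\sigma^2}\le\log\Mloc(\delta,c)\Big\}.
\]
We give a short, self-contained proof. The upper bound uses Pythagoras' theorem, Chebyshev's inequality and union bounds. It needs no tree, tournament or localization step, and one argument covers bounded and unbounded sets. The same reduction proves their rate $\max(\delta^{*2},\varepsilon^2\sigma^2)\wedge d^2$ for symmetric or known noise. Both rates hold for all $\varepsilon\le1/4$, and the sample size condition can be relaxed to $N\ge6$ and $\delta^*\lesssim\sigma$.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Problem Setting}

We work in the strong contamination model, as formulated in \cite{PPN}.

\begin{definition}
Let $K\subseteq\R^n$ be a known star-shaped set and let $\sigma>0$. Write $\Xi_{\sigma^2}$ for the class of laws on $\R^n$ with mean zero and covariance $\preceq\sigma^2I$. The clean sample is $\tilde X_i=\mu+\xi_i$, $i=1,\dots,N$, where $\mu\in K$ and the $\xi_i$ are i.i.d.\ with law $\xi\in\Xi_{\sigma^2}$. We observe $X=\mathcal C(\tilde X)$. The adversary $\mathcal C$ is any measurable map such that $X_i\ne\tilde X_i$ for at most $\varepsilon N$ indices. It may depend on $\mu$, on $\xi$ and on the estimator.
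\end{definition}

The quantity of interest is
\[
\risk:=\inf_{\hat\mu}\,\sup_{\mu\in K}\,\sup_{\xi\in\Xi_{\sigma^2}}\,\sup_{\mathcal C}\ \E\|\hat\mu(\mathcal C(\tilde X))-\mu\|^2,
\]
where $\hat\mu$ may depend on $K,\sigma,\varepsilon$. Allowing the adversary to randomize does not change $\risk$, as one sees by conditioning on its random seed.

Two variants will also be treated. In $\risk_{\mathrm{sym}}$, the noise is restricted to be sign-symmetric, so that $\xi_1$ and $-\xi_1$ have the same law. In $\risk_{\mathrm{known}}$, the estimator may depend on $\xi$, so that $\sup_\xi$ is moved in front of $\inf_{\hat\mu}$.

Our aim is to prove the characterization of these risks in \cite[Theorems 4.4, 5.3 and 6.2]{PPN} by a shorter route.

\subsection{Related Work}

Risk bounds in terms of local entropy go back to \cite{LeCam} and \cite{Birge83}. For Gaussian noise and bounded convex constraints, \cite{Neykov} identified the minimax rate by descending through successive local packings. \cite{PN} turned this into a sequence of tournaments on a pruned infinite tree, and covered star-shaped sets, contamination and sub-Gaussian noise.

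The finite variance theorem is due to \cite{PPN}, whose proof is the only one we know of. It runs on the same tree, with a test that switches between a median and the trimmed mean of \cite{LM21}. Unbounded sets receive a second analysis, which involves a random localizing set, a forest of trees, a peeling argument and a passage to the closure of $K$. Trees remain the method in the later works \cite{PengNeykov}, on Gaussian noise near the breakdown point, and \cite{LiNeykov}, on regression. \cite{Hammami} studies a finite-net estimator for compact sets and Gaussian noise, but its bound involves global entropy.

Our estimator is assembled from older ideas. Fitting a vector to robust estimates of its projections is a standard device \cite{LM19,Prasad}; \cite{Depersin} treats sparse means with only two moments by median-of-means methods. Indexing statistics by pairs of net points is the idea of \cite{Yatracos}. Scoring a candidate by the largest scale at which the data contradict it is the principle of the T-estimators of \cite{Birge06}, and asking for agreement at all coarser scales recalls \cite{Lepskii}. In one dimension we use the median of means \cite{NY}, with more blocks than outliers as in \cite{LL}. For symmetric noise we use the estimator of \cite{Huber}, following \cite{NST} and \cite{PPN}.

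What we add is the observation that \emph{local} checks, made separately at each dyadic scale, identify the mean \emph{globally}. Two distant candidates are always checked along a common direction at the scale of their distance, and they cannot both pass there (Lemma~\ref{lem:gap}). The nets at different scales therefore need not be linked, and no coarsest scale is needed to start from. This removes both the tree and the separate treatment of unbounded sets. No result of the works above is used in the proofs of our theorems.

\subsection{Organization of the Paper}

Section~\ref{sec:lower} states the lower bounds. Section~\ref{sec:framework} reduces the upper bound to a one-dimensional problem. That problem is solved for general noise in Section~\ref{sec:main}, which contains the main theorem, and for symmetric or known noise in Section~\ref{sec:sym}. Sections~\ref{sec:examples} and~\ref{sec:discussion} give examples and closing remarks. All proofs are in the appendices.

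\subsection{Notations and Definitions}

We write $\|\cdot\|$ for the Euclidean norm, $B(x,r)$ for the closed ball, and $\vee,\wedge$ for maximum and minimum. The diameter of $K$ is $d\in[0,\infty]$.

\begin{definition}[Local Metric Entropy]
A set is $\eta$-separated if its distinct points are at distance greater than $\eta$. For $\delta>0$ and a constant $c>1$, let $M(\delta)=\Mloc(\delta,c)$ be the largest size of a $(\delta/c)$-separated subset of $K\cap B(\nu,\delta)$, over all $\nu\in K$. The local entropy is $\log M(\delta)$.
\end{definition}

\begin{definition}[Star-Shaped Set]
The set $K$ is star-shaped if it has a point $x^*$, called a center, such that $x^*+\lambda(x-x^*)\in K$ whenever $x\in K$ and $\lambda\in[0,1]$.
\end{definition}

Comparing volumes gives $M(\delta)\le(1+2c)^n$. With the convention $M(0)=1$, the following quantities are therefore finite:
\begin{equation}\label{eq:star}
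\delta^*:=\sup\Big\{\delta\ge0:\ \frac{N\delta^2}{\sigma^2}\le\log M(\delta)\Big\},\qquad H:=\frac{N\delta^{*2}}{\sigma^2}.
\end{equation}
The next lemma collects what we need about $K$. It rests on the two observations in \cite[Lemmas 1.3 and 1.4]{PN}, which we reprove.

\begin{lemma}\label{lem:star}
Let $K$ be star-shaped with center $x^*$.
\begin{itemize}
\item[(a)] If $0<\ell<d/2$, then $K$ contains a segment of length $\ell$ starting at $x^*$.
\item[(b)] $\log M(\delta)\ge H$ for $0<\delta<\delta^*$, and $\log M(\delta)\le H$ for $\delta>\delta^*$.
\item[(c)] If $H<\log2$, then $d\le2\delta^*$.
\end{itemize}
\end{lemma}

\section{Lower Bounds}\label{sec:lower}

Both lower bounds hold for every $N\ge1$ and every star-shaped $K$, bounded or not. Their proofs, in Appendix~\ref{app:lower}, use standard methods.

\paragraph{Information Theoretic Lower Bound.} We use the familiar $\chi^2$ alternative to Fano's inequality (see \cite[Chapter 2]{Tsybakov}). It is informative even for two hypotheses, so small entropy needs no separate case.

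\begin{lemma}[Entropy Lower Bound]\label{lem:entropy}
Each of $\risk$, $\risk_{\mathrm{sym}}$ and $\risk_{\mathrm{known}}$ is at least $\delta^{*2}/(80c^2)$.
\end{lemma}

\paragraph{Contamination Lower Bound.} An adversary can confuse two laws that are close in total variation \cite{CGR}. We use this in the coupling form found also in \cite{PengNeykov,Hammami}, and apply it to the pairs of laws considered in \cite{PN,PPN}.

\begin{lemma}[Contamination Lower Bound]\label{lem:contam}
For $\varepsilon\in(0,1/2)$,
\[
\risk\ge\frac{\varepsilon\sigma^2\wedge d^2}{72},\qquad
\risk_{\mathrm{sym}}\wedge\risk_{\mathrm{known}}\ge\frac{\varepsilon^2\sigma^2\wedge d^2}{72}.
\]
\end{lemma}

\section{Framework for Upper Bound}\label{sec:framework}

Throughout this section $c\ge11$. We fix a class $\Xi\subseteq\Xi_{\sigma^2}$ of noise laws, and turn estimators of the projections $u^\top\mu$ into an estimator of $\mu$. The proofs are in Appendix~\ref{app:framework}.

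\subsection{One-Dimensional Estimators}

Suppose that for each unit vector $u$ and each tolerance $t>0$ we have a real statistic $\hat m_t(u)$ of the observed data. We only ask for a polynomial tail.

\begin{definition}[Accuracy]\label{def:accurate}
Let $s,q>0$. The family $\hat m$ is $(s,q)$-accurate over $\Xi$ if
\[
\Prob\big(|\hat m_t(u)-u^\top\mu|>t\big)\le2\,(s/t)^q
\]
for all $t\ge s$, all unit vectors $u$, all $\mu\in K$, all $\xi\in\Xi$ and all adversaries.
\end{definition}

\subsection{Estimator Based on Local Checks}

Fix $r>0$ and put $t_j=2^jr$ for $j=0,1,2,\dots$. For each $j$, let $\net_j$ be any $t_j$-separated subset of $K$ that is maximal under inclusion. It is countable, since it has finitely many points in each ball. By maximality, every point of $K$ is within $t_j$ of a point of $\net_j$. For $x\in K$, define the local directions
\[
U_j(x):=\Big\{\frac{\nu-\nu'}{\|\nu-\nu'\|}:\ \nu,\nu'\in\net_j\cap B(x,ct_j),\ \nu\ne\nu'\Big\}.
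\]
These sets do not depend on the data, and the definition of $M$ gives
\begin{equation}\label{eq:count}
|U_j(x)|\le M(ct_j)^2 .
\end{equation}

\begin{definition}[Estimator]\label{def:estimator}
A point $x\in K$ \emph{passes at level $j$} if
\[
|\hat m_{t_j}(u)-u^\top x|\le2t_j\qquad\text{for all }u\in U_j(x).
\]
Let $J(x)$ be the least $j\ge0$ such that $x$ passes at every level $i\ge j$, with $J(x)=\infty$ if there is none. The estimator $\hat\mu$ is the first minimizer of $J$ in a fixed enumeration of $\net_0$.
\end{definition}

The minimum is attained because $J$ takes values in $\{0,1,\dots,\infty\}$, and $\hat\mu$ is measurable because $\net_0$ is countable. We do not need $K$ to be closed or bounded.

\subsection{Error Control}

The key step is deterministic and holds for every data set.

\begin{lemma}[Local Checks Suffice]\label{lem:gap}
If $x,y\in K$ both pass at every level $i\ge j$, then $\|x-y\|\le5t_j$.
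\end{lemma}

It remains to control $J$ at one point of $\net_0$ near $\mu$, which takes one union bound per level.

\begin{theorem}[Reduction to One Dimension]\label{thm:reduction}
Let $\hat m$ be $(s,q)$-accurate over $\Xi$ with $q\ge3$, and take $r=\delta^*\vee se^{2H/q}$. Then, for all $\mu\in K$, all $\xi\in\Xi$ and all adversaries,
\[
\E\|\hat\mu-\mu\|^2\le612\,r^2 .
\]
\end{theorem}

\section{Minimax Rate for Bounded and Unbounded Cases}\label{sec:main}

We now take $\Xi=\Xi_{\sigma^2}$. The proofs are in Appendix~\ref{app:main}.

\subsection{Robust Estimator}

Given an integer $1\le k\le N$, fix $k$ disjoint blocks of $\lfloor N/k\rfloor$ indices. Average $u^\top X_i$ over each block, and let $\mathrm{MOM}_k(u)$ be the $\lceil k/2\rceil$-th smallest of the $k$ averages. The usual analysis of this estimator covers all deviations $t$ at once.

\begin{lemma}[Median of Means Tail Probability]\label{lem:mom}
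If $4\varepsilon N\le k\le N$, then for every unit vector $u$ and every $t>0$,
\[
\Prob\big(|\mathrm{MOM}_k(u)-u^\top\mu|>t\big)\le\Big(\frac{6\sigma\sqrt{k/N}}{t}\Big)^{k/2}.
\]
\end{lemma}

\subsection{Upper Bound and Minimax Rate}

Taking $k$ of order $(H\vee\varepsilon N)\wedge N$ in Theorem~\ref{thm:reduction} gives a bound with no entropy condition.

\begin{theorem}[Heavy-Tailed Upper Bound]\label{thm:upper}
Let $c\ge11$, $N\ge6$ and $\varepsilon\in(0,1/4]$. There is an absolute constant $C$ such that, for every star-shaped $K$,
\[
\risk\le\Big(Ce^{8\delta^{*2}/\sigma^2}\max(\delta^{*2},\varepsilon\sigma^2)\Big)\wedge d^2 .
\]
\end{theorem}

The sample size condition makes the exponential factor a constant. This gives the main theorem, in which the constant implicit in that condition is arbitrary.

\begin{theorem}[Heavy-Tailed Minimax Rate]\label{thm:main}
Fix $A>0$ and $c\ge11\vee e^{6A}$. Let $K\subseteq\R^n$ be star-shaped with diameter $d\le\infty$, let $\varepsilon\in(0,1/4]$, and assume
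\begin{equation}\label{eq:sample}
\sup_{\delta>0}\log\Mloc(\delta,c)\le AN .
\end{equation}
Then, with constants depending only on $A$ and $c$,
\[
\risk\asymp\max(\delta^{*2},\varepsilon\sigma^2)\wedge d^2 .
\]
\end{theorem}

\begin{remark}\label{rem:weaker}
For $\varepsilon<1/32$, the cases $d<\infty$ and $d=\infty$ are Theorems 4.4 and 5.3 of \cite{PPN}. We use \eqref{eq:sample} and $c\ge e^{6A}$ only to deduce that $\delta^{*2}\le A\sigma^2$ and $N\ge6$. The conclusion holds under these two conditions for every $c\ge11$.
\end{remark}

\section{Minimax Rate for Symmetric or Known Distribution Case}\label{sec:sym}

Here $\Xi$ is either the class of sign-symmetric laws in $\Xi_{\sigma^2}$ or a single known law. Only the one-dimensional estimator changes. Let $\phi$ clip a real number to $[-14\sigma,14\sigma]$, and put $a(u):=\E\phi(u^\top\xi_1)$. This number is available in both cases, since it is zero under symmetry.

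\begin{definition}[Symmetric or Known Case Estimator]\label{def:huber}
For $t>12\sigma$, let $\hat m_t(u)$ be the sample median $\mathrm{MOM}_N(u)$. For $t\le12\sigma$, let $\hat m_t(u)$ be the smallest solution $\theta$ of
\[
F(\theta):=\frac1N\sum_{i=1}^N\phi(u^\top X_i-\theta)=a(u).
\]
\end{definition}

A smallest solution exists because $|a(u)|\le\sigma$, while $F$ is continuous and non-increasing from $14\sigma$ to $-14\sigma$. The next two results are proved in Appendix~\ref{app:sym}.

\begin{lemma}[Symmetric or Known Case Tail Probability]\label{lem:huber}
Let $\varepsilon\le1/4$ and $0<q\le N/2$. The family in Definition~\ref{def:huber} is $(s,q)$-accurate over $\Xi$, with $s=112\,\sigma\,(\sqrt{q/N}\vee\varepsilon)$.
\end{lemma}

\begin{theorem}[Symmetric or Known Case Minimax Rate]\label{thm:sym}
Under the assumptions of Theorem~\ref{thm:main}, or those of Remark~\ref{rem:weaker},
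\[
\risk_{\mathrm{sym}}\asymp\risk_{\mathrm{known}}\asymp\max(\delta^{*2},\varepsilon^2\sigma^2)\wedge d^2 .
\]
\end{theorem}

\begin{remark}
Polynomial tails at large scales are unavoidable, even under symmetry. Let $n=1$ and $D\ge2\sigma$. Let the noise take each value $\pm D$ with probability $p=\sigma^2/(2D^2)$, and vanish otherwise. The sample $(D,\dots,D)$ has probability at least $p^N$ under both $\mu=0$ and $\mu=D$, so the two error probabilities of any test sum to at least $p^N$. The exponential testing bound in \cite[Theorem 6.1]{PPN} therefore needs an upper limit on $\delta/\sigma$. Theorem~\ref{thm:sym} confirms the rate stated in that paper.
\end{remark}

\section{Examples}\label{sec:examples}

We set $\sigma=1$ and take $c$ to be a large absolute constant.

\subsection{Sparse Vector Constraint}

Let $K$ be the unbounded set of vectors with at most $p$ nonzero entries, where $1\le p\le n/8$. By \cite[Lemma 5.14]{PN}, $\log M(\delta)\asymp p\log(en/p)$ for all $\delta>0$. For $N\gtrsim p\log(en/p)$, Theorem~\ref{thm:main} recovers the rate $\max(p\log(en/p)/N,\varepsilon)$ obtained in \cite{PPN}.

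\subsection{\texorpdfstring{$\ell_1$}{l1} Ball Constraint}

For the unit $\ell_1$ ball, condition \eqref{eq:sample} amounts to $N\gtrsim n$. In fact $\risk\asymp\max(\delta^{*2},\varepsilon)\wedge1$ for all $N\ge6$, in any dimension. If $\delta^*\le1$, this is Remark~\ref{rem:weaker} with $A=1$. If $\delta^*>1$, it follows from Lemma~\ref{lem:entropy} and $\risk\le d^2=4$.

\section{Discussion}\label{sec:discussion}

The upper bound in the main theorem consists of a geometric fact (Lemma~\ref{lem:gap}), a geometric series (Theorem~\ref{thm:reduction}) and the median of means bound (Lemma~\ref{lem:mom}). The first replaces the tree, its pruning, the tournaments and the localization. The second replaces the propagation of errors along the tree and the analysis of the stopping level. The third replaces the two-regime test, with its added Gaussian noise, its calibration of constants and its appeal to the trimmed mean theorem.

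Like the estimator of \cite{PPN}, ours uses $\sigma$ and $\varepsilon$ and is not computationally efficient. We have not optimized constants. When $\delta^*$ is much larger than $\sigma$, Theorem~\ref{thm:upper} remains valid but need not match the lower bounds, and we do not determine the rate in that regime.

\appendix

\section{Proof for Preliminaries and Lower Bounds}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:star}]
(a) By the triangle inequality, $\sup_{x\in K}\|x-x^*\|\ge d/2>\ell$. Take a point $x\in K$ with $\|x-x^*\|>\ell$ and shorten the segment from $x^*$ to $x$.

(b) For $\lambda\in(0,1]$, the map $x\mapsto x^*+\lambda(x-x^*)$ sends $K$ into $K$ and multiplies distances by $\lambda$. Hence $M(\lambda\delta)\ge M(\delta)$, so $M$ is non-increasing on $(0,\infty)$.

If $0<\delta<\delta^*$, then $\log M(\delta)\ge\log M(\eta)\ge N\eta^2/\sigma^2$ for every $\eta>\delta$ in the set in \eqref{eq:star}. Take the supremum over such $\eta$. If $\delta>\delta^*$, then $\log M(\delta)\le\log M(\eta)<N\eta^2/\sigma^2$ for every $\eta\in(\delta^*,\delta)$. Let $\eta\downarrow\delta^*$.

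(c) If $d>2\delta^*$, choose $\ell\in(\delta^*,d/2)$. The endpoints of the segment in (a) show that $M(\ell)\ge2$, and (b) gives $H\ge\log2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:entropy}]
We use the single symmetric noise law $\mathcal N(0,\sigma^2I)$ and no corruption, so the bound applies to all three risks. Assume $\delta^*>0$, and put $\delta=\delta^*/2$ and $M=M(\delta)$. Lemma~\ref{lem:star}(b) gives $\log M\ge H>0$, so $M\ge2$.

Choose $\nu_0\in K$ and $(\delta/c)$-separated points $\nu_1,\dots,\nu_M\in K\cap B(\nu_0,\delta)$. Let $\Prob_i$ be the law of the sample when $\mu=\nu_i$, and let $L_i=d\Prob_i/d\Prob_0$. Then
\[
\E_0L_i^2=\exp\big(N\|\nu_i-\nu_0\|^2/\sigma^2\big)\le e^{H/4}\le M^{1/4}.
\]
For any estimator, the events $G_i=\{\|\hat\mu-\nu_i\|\le\delta/(2c)\}$, $1\le i\le M$, are disjoint. By Cauchy--Schwarz,
\[
\frac1M\sum_{i=1}^M\Prob_i(G_i)
\le\frac1M\Big(\sum_{i=1}^M\E_0L_i^2\Big)^{1/2}\Big(\sum_{i=1}^M\Prob_0(G_i)\Big)^{1/2}
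\le M^{-3/8}\le2^{-3/8}<\frac45 .
\]
So the risk at some $\nu_i$ is at least $\frac15(\delta/(2c))^2=\delta^{*2}/(80c^2)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:contam}]
Let $P,Q$ be two admissible laws of one clean observation, with means $x,y\in K$ and total variation distance at most $\varepsilon/2$. Put $\ell=\|x-y\|$. Take i.i.d.\ pairs $(Y_i,Z_i)$ with $Y_i\sim P$, $Z_i\sim Q$ and $\Prob(Y_i\ne Z_i)\le\varepsilon/2$. Let $G$ be the event that the samples $Y$ and $Z$ differ in at most $\varepsilon N$ places. By Markov's inequality, $\Prob(G)\ge1/2$.

Under $P$, let the adversary do nothing. Under $Q$, let it draw $Y$ conditionally on the clean sample $Z$, and output $Y$ on $G$ and $Z$ otherwise. The two risks of any estimator then sum to at least
\[
\E\Big[\mathbf 1_G\big(\|\hat\mu(Y)-x\|^2+\|\hat\mu(Y)-y\|^2\big)\Big]\ge\frac12\cdot\frac{\ell^2}2,
\]
so one of them is at least $\ell^2/8$.

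We may assume $d>0$. Lemma~\ref{lem:star}(a) supplies $x,y$ for each of the following values of $\ell$.
\begin{itemize}
\item For $\risk$, take $\ell=\sigma\sqrt{\varepsilon/2}\wedge(d/3)$. Let $P$ be the point mass at $x$. Let $Q$ put mass $1-\varepsilon/2$ at $x$ and mass $\varepsilon/2$ at $x+(2/\varepsilon)(y-x)$. Then $Q$ has mean $y$ and covariance $\preceq(2\ell^2/\varepsilon)I\preceq\sigma^2I$.
\item For $\risk_{\mathrm{sym}}$ and $\risk_{\mathrm{known}}$, take $\ell=\varepsilon\sigma\wedge(d/3)$, $P=\mathcal N(x,\sigma^2I)$ and $Q=\mathcal N(y,\sigma^2I)$. Their total variation distance is $\Prob(|\mathcal N(0,1)|\le\ell/(2\sigma))\le\ell/(\sigma\sqrt{2\pi})\le\varepsilon/2$.
\end{itemize}
In each case $\ell^2/8$ is at least the stated bound.
\end{proof}

\section{Proof for Upper Bound Framework}\label{app:framework}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Suppose $\|x-y\|>5t_j$. Then there is a level $i\ge j$ with
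\[
5t_i<\|x-y\|\le10t_i .
\]
Choose $\nu,\nu'\in\net_i$ with $\|\nu-x\|\le t_i$ and $\|\nu'-y\|\le t_i$. These points are distinct, and each is within $11t_i\le ct_i$ of both $x$ and $y$. So $u=(\nu-\nu')/\|\nu-\nu'\|$ belongs to both $U_i(x)$ and $U_i(y)$.

Since $x$ and $y$ pass at level $i$, both $u^\top x$ and $u^\top y$ are within $2t_i$ of $\hat m_{t_i}(u)$. Thus the component of $x-y$ along $u$ has length at most $4t_i$. Since $\nu-\nu'$ is parallel to $u$, the orthogonal component has length at most $\|(x-y)-(\nu-\nu')\|\le2t_i$. Hence $\|x-y\|^2\le16t_i^2+4t_i^2<25t_i^2$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
Fix $\mu_0\in\net_0$ with $\|\mu_0-\mu\|\le r$, and write $J_0=J(\mu_0)$. Since $J(\hat\mu)\le J_0$, Lemma~\ref{lem:gap} gives
\begin{equation}\label{eq:pathwise}
\|\hat\mu-\mu\|\le5\cdot2^{J_0}r+r\le6\cdot2^{J_0}r ,
\end{equation}
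which is trivial if $J_0=\infty$.

Let $D_j$ be the event that $\mu_0$ fails at level $j$. Since $\|\mu_0-\mu\|\le t_j$, this event forces $|\hat m_{t_j}(u)-u^\top\mu|>t_j$ for some $u$ in the non-random set $U_j(\mu_0)$. As $ct_j>\delta^*$, that set has at most $e^{2H}$ elements, by \eqref{eq:count} and Lemma~\ref{lem:star}(b). Using $t_j\ge2^jse^{2H/q}$ and $q\ge3$, we get
\[
\Prob(D_j)\le e^{2H}\cdot2(s/t_j)^q\le2\cdot2^{-jq}\le2\cdot8^{-j}.
\]
If $J_0=j+1$, then $D_j$ occurs. If $J_0=\infty$, then infinitely many $D_j$ occur. So in all cases $4^{J_0}\le1+\sum_{j\ge0}4^{j+1}\mathbf 1_{D_j}$, and
\[
\E\,4^{J_0}\le1+8\sum_{j\ge0}2^{-j}=17 .
\]
By \eqref{eq:pathwise}, $\E\|\hat\mu-\mu\|^2\le36\cdot17\,r^2=612\,r^2$.
\end{proof}

\section{Proof for Bounded and Unbounded Cases}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:mom}]
Call a block \emph{bad} if the average of the clean values $u^\top\tilde X_i$ over it is farther than $t$ from $u^\top\mu$. Blocks are bad independently, with a common probability $p$. Since $\lfloor N/k\rfloor\ge N/(2k)$, Chebyshev's inequality gives $p\le2k\sigma^2/(Nt^2)$.

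If $\mathrm{MOM}_k(u)$ is farther than $t$ from $u^\top\mu$, then so are at least $k/2$ of the observed averages. The adversary alters at most $\varepsilon N\le k/4$ blocks, so at least $k/4$ blocks are bad. By a union bound over sets of $\lceil k/4\rceil$ blocks, this has probability at most
\[
2^kp^{k/4}\le\Big(\frac{32k\sigma^2}{Nt^2}\Big)^{k/4}\le\Big(\frac{6\sigma\sqrt{k/N}}t\Big)^{k/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
A constant estimator with value in $K$ shows that $\risk\le d^2$. If $H<\log2$, then $d^2\le4\delta^{*2}$ by Lemma~\ref{lem:star}(c), and we are done. Otherwise take
\[
k=\lceil 8H\vee4\varepsilon N\rceil\wedge N .
\]
Since $8\log2>5$, $N\ge6$ and $\varepsilon\le1/4$, we have $6\vee4\varepsilon N\le k\le16(H\vee\varepsilon N)$. By Lemma~\ref{lem:mom}, the family $\hat m_t=\mathrm{MOM}_k$ is $(s,q)$-accurate with $q=k/2\ge3$ and
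\[
s^2=36\sigma^2k/N\le576\max(\delta^{*2},\varepsilon\sigma^2).
\]
Moreover $k\ge8H\wedge N$, so $4H/q=8H/k\le1+8H/N=1+8\delta^{*2}/\sigma^2$. Theorem~\ref{thm:reduction} gives
\[
\risk\le612\big(\delta^{*2}\vee s^2e^{4H/q}\big)\le612\cdot576\,e^{1+8\delta^{*2}/\sigma^2}\max(\delta^{*2},\varepsilon\sigma^2).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $d=0$, both sides vanish, so assume $d>0$. Lemmas~\ref{lem:entropy} and~\ref{lem:contam} give
\[
\risk\gtrsim\delta^{*2}\vee(\varepsilon\sigma^2\wedge d^2)\ge\max(\delta^{*2},\varepsilon\sigma^2)\wedge d^2 .
\]
For the upper bound, \eqref{eq:star} and \eqref{eq:sample} give $\delta^{*2}\le A\sigma^2$. Also, $K$ contains a segment of some length $2\delta>0$, which lies in the ball of radius $\delta$ about its midpoint. It carries $\lceil c\rceil+1$ points with spacing $2\delta/\lceil c\rceil>\delta/c$. Hence $AN\ge\log M(\delta)\ge\log c\ge6A$, so $N\ge6$. Theorem~\ref{thm:upper} now applies, with exponential factor at most $e^{8A}$.
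\end{proof}

\section{Proof for Symmetric or Known Distribution Case}\label{app:sym}

\begin{proof}[Proof of Lemma~\ref{lem:huber}]
Fix $u$ and $t\ge s$. Write $m=u^\top\mu$, $Z_i=u^\top\xi_i$ and $a=a(u)$.

\emph{Case $t\le12\sigma$.} The difference $\phi(Z_1)-\phi(Z_1-t)$ is nonnegative. It equals $t$ when $|Z_1|\le2\sigma$, which has probability at least $3/4$ by Chebyshev's inequality. Therefore
\[
\E\phi(Z_1-t)\le a-3t/4 .
\]
If $\hat m_t(u)>m+t$, then $F(m+t)\ge a$. Corruption changes $F$ by at most $28\sigma\varepsilon\le t/4$, so
\[
\frac1N\sum_{i=1}^N\phi(Z_i-t)\ge a-t/4 .
\]
This is a deviation of at least $t/2$ for an average of i.i.d.\ variables with values in an interval of length $28\sigma$. By Hoeffding's inequality, its probability is at most
\[
\exp\Big(-\frac{2N(t/2)^2}{(28\sigma)^2}\Big)\le\exp\big(-8q\,t^2/s^2\big)\le(s/t)^q,
\]
where we used $s^2\ge112^2\sigma^2q/N$ and $8y^2\ge\log y$. The event $\hat m_t(u)<m-t$ is bounded in the same way, with signs reversed.

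\emph{Case $t>12\sigma$.} Put $y=t/(6\sigma)>2$ and $\lambda=N/(2q)\ge1$. Since $4^{\lambda-1}\ge e^{\lambda-1}\ge\lambda$, we have $y^\lambda\ge2^{\lambda-1}y\ge\sqrt\lambda\,y$. Lemma~\ref{lem:mom} with $k=N$ bounds the error probability by
\[
y^{-N/2}=(y^\lambda)^{-q}\le\Big(\frac{6\sigma\sqrt{2q/N}}t\Big)^q\le(s/t)^q .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sym}]
The lower bounds follow from Lemmas~\ref{lem:entropy} and~\ref{lem:contam}. As in Appendix~\ref{app:main}, we may assume $d>0$, $N\ge6$ and $H\le AN$. Both risks are at most $d^2$, which settles the case $H<\log2$ by Lemma~\ref{lem:star}(c).

If $H\ge\log2$, take $q=5H\wedge(N/2)\ge3$ in Lemma~\ref{lem:huber}. Then
\[
s^2\le5\cdot112^2\max(\delta^{*2},\varepsilon^2\sigma^2),\qquad 4H/q\le1+8A .
\]
Apply Theorem~\ref{thm:reduction} to the class of symmetric laws, and to each single law in $\Xi_{\sigma^2}$. It bounds both risks by an absolute constant times $e^{8A}\max(\delta^{*2},\varepsilon^2\sigma^2)$.
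\end{proof}

\end{document}
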